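# Sharp proximity and sampling bounds for a local lifting of the cardinality-constrained Boolean quadric polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a lifting of the cardinality-constrained Boolean quadric polytope ($k$ ones among $n$ variables) that looks at $m$ variables at a time. Its normalized $\ell_1$ distance to the polytope is at most a constant times $\min\{1,\log(en/k)\sqrt{n/(km)}\}$. This order is exact when $k\le n/2$, $k$ exceeds an absolute constant, and $m/n$ is below an absolute constant.

The same arguments determine, up to a constant factor, how many random vertices are needed to test a graph for a clique on $\rho n$ vertices with distance parameter $\varepsilon$. For $\rho\le 1/2$, $\varepsilon\le\rho^2/40$ and large $n$, this number is $\Theta(\rho^3\varepsilon^{-2}\log^2(1/\rho))$. A sample of the same order suffices to estimate, within $\varepsilon n^2$, the largest number of edges spanned by $\rho n$ vertices.

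**Keywords:** Boolean quadric polytope, linear relaxations, lift-and-project, densest subgraph, property testing.

## 1. Introduction

Write $[n]=\{1,\dots,n\}$, let $[n]_k$ be the family of its $k$-subsets, and let $1_S$ be the incidence vector of a set $S$. Quadratic optimization in binary variables is linear optimization over $U^n=\operatorname{conv}\{1_S1_S^\top:S\subseteq[n]\}$. If exactly $k$ variables must equal one, the relevant polytope is
$$U^n_k=\operatorname{conv}\{1_S1_S^\top:S\in[n]_k\}.$$

Many cutting planes and liftings are local, in that each inequality or added variable concerns only a few indices. We ask how many indices must be examined together to come close to $U^n_k$. By duality, this leads to a question about sampling: how well does a random principal submatrix predict the optimum of a cardinality-constrained quadratic program? The difficulty lies in the case $k\ll n$, where the error must be compared with $k^2$ and not with $n^2$.

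Section 2 discusses earlier work and Section 3 describes our results. Section 4 contains the statements and proofs, and Section 5 lists what remains open.

## 2. Related work

The Boolean quadric polytope goes back to Padberg [20]. Valid inequalities under a cardinality constraint are given in [19, 9]. Ben-Ameur [4] measured a lifted relaxation of $U^n_k$ by its normalized $\ell_1$ Hausdorff distance to the polytope. His relaxation has a variable for every $r$-set, linked to the matrix variable by aggregated equations, and he proves that its distance is at most $1-(r/k)^2$. This bound is small only when $r$ is close to $k$. We keep his distance and his form of linking equations, but lift with complemented variables as well.

Requiring every principal submatrix of order $m$ to lie in $U^m$ is the idea behind the exact subgraph hierarchy [1]. For the Sherali–Adams and Lasserre hierarchies, additive guarantees follow from correlation rounding [21, 16]. That method needs local distributions that agree on their overlaps, which our relaxation does not provide.

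For unconstrained problems such as Max-Cut, a sample of $O(\varepsilon^{-4}\log(1/\varepsilon))$ variables gives the optimum within $\varepsilon n^2$ [2]. Rudelson and Vershynin [22] removed the logarithm using the contraction principle. The bound $O(\varepsilon^{-2})$ was obtained recently by Bender and Krauthgamer [5], Bei and Wu [3], and He [15]. We claim no novelty for the unconstrained case.

The best-studied constrained problem is clique testing, introduced by Goldreich, Goldwasser and Ron [12]. One must distinguish graphs with a clique on $\rho n$ vertices from graphs that need at least $\varepsilon n^2$ new edges to acquire one. Feige, Langberg and Schechtman [10] showed that $\tilde O(\rho^4/\varepsilon^3)$ sampled vertices suffice and that $\tilde\Omega(\rho^3/\varepsilon^2)$ are necessary. Blais and Seth [6] proved the upper bound $O(\rho^3\varepsilon^{-2}\log^3(1/\varepsilon))$ by the container method.

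Seth [23] extended that method to separate distance $\varepsilon$ from distance $\varepsilon/(C\log^4(1/\varepsilon))$, with $O(\rho^3\varepsilon^{-2}\log^5(1/\varepsilon))$ vertices. His result does not cover the fully tolerant case, in which two arbitrary distances must be separated. For that case, the general testers of [11] have a large polynomial cost.

We use several known ideas. Approximation at many scales outside small exceptional sets appears in [14]. Describing a distribution through multiplicative updates on badly predicted queries appears in [13]. Our lower bound adapts the use of subspaces of $\mathbb F_2^d$ in [7] for subsampled Hadamard matrices. Rademacher bounds for sparsely activated units, in a different setting and with extra logarithms, are given in [18].

## 3. Contributions and further notation

Logarithms are natural. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. For a level, or sample size, $m$ we put
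$$p=\frac mn,\qquad r=pk,\qquad L=\log\frac{en}{k}.$$
Thus $r$ is the expected number of ones of a feasible vector in a random $m$-set. We prove three results.

* For $r\ge1$, a random $m$-set predicts the normalized optimum of a cardinality-constrained quadratic program with bounded coefficients, with expected error $O(L/\sqrt r)$ (Theorem 1).
* Our level-$m$ relaxation is within normalized distance $O(\min\{1,L/\sqrt r\})$ of $U^n_k$. This is tight for $C\le k\le n/2$ and $m\le cn$ (Theorem 2).
* For $\rho\le1/2$, $\varepsilon\le\rho^2/40$ and large $n$, both clique testing and estimating the distance to having a clique take $\Theta(\rho^3\varepsilon^{-2}\log^2(1/\rho))$ sampled vertices (Theorem 3). This improves the upper bounds of [6, 23] and the lower bound of [10], and it covers full tolerance.

The main tool is a contraction inequality that depends on the number of active terms and loses no factor for the number of scales (Proposition 1).

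Let $\mathcal S^n$ be the space of symmetric matrices of order $n$, and let $\|X\|_1=\sum_{i,j}|X_{ij}|$. The projection onto the $X$ variables is denoted by $\mathcal P_X$. As in [4], $\operatorname{nd}$ is the Hausdorff distance for $\|\cdot\|_1$ divided by $2k^2$. We write $x^+=\max(x,0)$ for a real number, $|x|=\sum_ix_i$ for a nonnegative vector, and $\mathbf 1$ for the all-ones vector. Relative entropy is denoted by $\operatorname{KL}$.

## 4. Linear relaxations through local lifting

### 4.1. The relaxation

Let $1\le k\le n$ and $2\le m\le n$. For $R\subseteq T\in[n]_m$, the variable $\lambda_{R,T}$ stands for $\prod_{i\in R}x_i\prod_{i\in T\setminus R}(1-x_i)$. Define
$$
\mathcal A^n_{k,m}=\left\{
\begin{array}{ll}
X\in\mathcal S^n,\quad \operatorname{tr}X=k,\quad \sum_{i,j}X_{ij}=k^2,\quad\lambda\ge0\\[2pt]
\sum_{R\subseteq T}\lambda_{R,T}=1&\forall T\in[n]_m\\[2pt]
\sum_{(R,T):\,i\in R}\lambda_{R,T}=\binom{n-1}{m-1}X_{ii}&\forall i\in[n]\\[2pt]
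\sum_{(R,T):\,i,j\in R}\lambda_{R,T}=\binom{n-2}{m-2}X_{ij}&\forall i\ne j\in[n].
\end{array}\right.
$$
Let $\mathcal E^n_{k,m}$ consist of the $X\in\mathcal S^n$ with trace $k$ and entry sum $k^2$ whose principal submatrices of order $m$ all lie in $U^m$. Put $p_2=\frac{m(m-1)}{n(n-1)}$.

**Lemma 1.** *A matrix $X$ belongs to $\mathcal P_X(\mathcal A^n_{k,m})$ if and only if there is a random pair $R\subseteq T$, with $T$ uniform in $[n]_m$, such that*
$$\mathbb P(i\in R)=pX_{ii},\qquad \mathbb P(i,j\in R)=p_2X_{ij}\quad(i\ne j),\tag{1}$$
*and $|R|$ has the same first two moments as $|T\cap S|$ for a fixed $S\in[n]_k$. In that case $\mathbb E|R|=r$ and $\operatorname{Var}|R|\le r$.*

*Proof.* Give $(R,T)$ probability $\lambda_{R,T}/\binom nm$. The linking equations become (1). The equations on the trace and the entry sum then say that $\mathbb E|R|=pk$ and $\mathbb E[|R|(|R|-1)]=p_2k(k-1)$. These are the hypergeometric moments. ∎

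**Lemma 2.** *We have $U^n_k\subseteq\mathcal E^n_{k,m}\subseteq\mathcal P_X(\mathcal A^n_{k,m})$, and the last set is nonincreasing in $m$.*

*Proof.* The first inclusion is clear. For the second, take for $\lambda_{\cdot,T}$ the coefficients that express the submatrix on $T$ as a convex combination of vertices of $U^m$. Finally, deleting a uniformly random element of $T$ from both $T$ and $R$ turns (1) at level $m+1$ into (1) at level $m$. ∎

By the minimax theorem, every $X\in\mathcal S^n$ satisfies
$$\min_{Y\in U^n_k}\|X-Y\|_1=\max_{W\in\mathcal S^n,\ |W_{ij}|\le1}\Big(\operatorname{tr}(WX)-\max_{S\in[n]_k}1_S^\top W1_S\Big).\tag{2}$$

### 4.2. A Gaussian process with few active terms

The notation of this subsection is local to it. Let $\Omega$ be a finite set with the uniform probability measure, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\Omega)$. Fix functions $a_1,\dots,a_N:\Omega\to[-1,1]$ and a number $0<\rho\le1$. Put $h_i(f)=\langle a_i,f\rangle$ and $\Lambda=\log(e/\rho)$.

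Call $f$ *admissible* if $0\le f\le1/\rho$ and $\langle f,1\rangle=1$. Then $\langle f,f\rangle\le1/\rho$ and $\operatorname{Ent}(f):=\langle f,\log f\rangle\le\Lambda$.

Let $g$ be a standard Gaussian vector in $\mathbb R^N$. We want to bound $\sup_f\sum_ig_ih_i(f)^+$ when few $h_i(f)$ are positive. Applying the contraction principle to all indices gives $C\sqrt{N\Lambda}$, which ignores this sparsity. We will describe $f$ gradually and apply contraction to an index only once the description suggests that it is active.

Fix $J\ge1$ with $4^J\ge N$, and let $\delta_j=2^{-j}$. In a *scheme*, a sender who knows $f$ sends $J$ random messages. A scheme specifies, for each $j$:

* the law $Q_j$ of message $j$, which depends on $f$ and on the earlier messages;
* a reference law $\pi_j$, which depends on the earlier messages only;
* an estimate $\hat h^j\in\mathbb R^N$, computed from the first $j$ messages.

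Put $K_j=\operatorname{KL}(Q_j\|\pi_j)$ and
$$\psi(x)=\big((|x|-1)^+\big)^2,\qquad \Psi=\sum_{j=1}^J\sum_{i=1}^N\psi\Big(\frac{h_i(f)-\hat h^j_i}{\delta_j}\Big).$$

**Lemma 3.** *There is a scheme such that, for every admissible $f$,*
$$\mathbb E\sum_{j=1}^J\delta_j^2K_j\le C\Lambda^2\qquad\text{and}\qquad\mathbb E\Psi\le18\rho N.$$

*Proof.* By the singular value decomposition, $L^2(\Omega)$ has an orthonormal basis $(e_s)$ such that the vectors $h(e_s)\in\mathbb R^N$ are orthogonal and have nonincreasing norms $\sigma_s$. Put $\alpha_{is}=\langle a_i,e_s\rangle$ and $\zeta_s=\langle f,e_s\rangle$. Then
$$h_i(f)=\sum_s\alpha_{is}\zeta_s,\qquad\sum_s\alpha_{is}^2\le1,\qquad\sum_s\sigma_s^2\le N.$$

Consider the least concave majorant of $d\mapsto\sum_{s\le d}\zeta_s^2$ on $\{0,\dots,|\Omega|\}$. Let $\tau_s$ be the square root of its slope on $[s-1,s]$, rounded up to an integer power of $2$ (zero stays zero). The $\tau_s$ are nonincreasing and $\sum_s\tau_s^2\le4/\rho$. The majorant touches the function at $0$ and wherever its slope changes. Hence, if $d=0$ or $\tau_d>\tau_{d+1}$,
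$$\sum_{d<s\le d'}\zeta_s^2\le\sum_{d<s\le d'}\tau_s^2\qquad\text{for all }d'\ge d.\tag{3}$$
Let $d_j$ be the number of $s$ with $\tau_s\ge\rho\delta_j$. Message $j$ has three parts, whose costs add by the chain rule for relative entropy.

*Part (i).* Send the list $\tau_1,\dots,\tau_{d_j}$. Its entries are powers of $2$ in $[\rho\delta_j,2/\sqrt\rho]$, and each occurs at most $4\rho^{-3}\delta_j^{-2}$ times. So there are at most $\exp(C(j+\Lambda)^2)$ possible lists. With the uniform reference law, this part contributes at most $C\Lambda^2$ to $\sum_j\delta_j^2K_j$.

*Part (ii).* For $s\le d_j$, send independent Gaussian variables $\tilde\zeta_s$ with mean $\zeta_s$ and variance $\nu_{js}=\delta_j^3/(\rho^3\tau_s)$. Under the reference law they are independent centered Gaussians with variance $\nu_{js}+\tau_s^2$. The relative entropy is
$$\frac12\sum_{s\le d_j}\left[\log\Big(1+\frac{\rho^3\tau_s^3}{\delta_j^3}\Big)+\frac{\zeta_s^2-\tau_s^2}{\nu_{js}+\tau_s^2}\right].$$
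By (3), the last terms have a nonpositive sum over each level set of $\tau$. Moreover $\sum_j\delta_j^2\log(1+x^3/\delta_j^3)\le8x^2$ for $x>0$, as one sees by treating $\delta_j\ge x$ and $\delta_j<x$ separately. So this part contributes at most $4\rho^2\sum_s\tau_s^2\le16$.

Put $\tilde h^j_i=\sum_{s\le d_j}\alpha_{is}\tilde\zeta_s$. Then $h_i(f)-\tilde h^j_i=b_{ij}+\delta_jG_{ij}$, where $b_{ij}=\sum_{s>d_j}\alpha_{is}\zeta_s$ and $G_{ij}$ is a centered Gaussian with variance
$$V_{ij}=\rho^{-3}\sum_{s\le d_j}\alpha_{is}^2\,\delta_j/\tau_s .$$
Orthogonality, (3) and summation by parts give
$$\sum_ib_{ij}^2=\sum_{s>d_j}\sigma_s^2\zeta_s^2\le\sum_{s>d_j}\sigma_s^2\tau_s^2.$$
Recall that $s>d_j$ exactly when $\tau_s/\delta_j<\rho$. Summing geometric series, we obtain
$$\sum_{i,j}b_{ij}^2/\delta_j^2\le2\rho^2N,\qquad\sum_jV_{ij}\le2\rho^{-4}\quad\text{for each }i.\tag{4}$$

Let $H_j=\{i:V_{ij}>\rho^5\}$. This set is determined by part (i), and $\sum_j|H_j|\le2\rho^{-9}N$. For $i\notin H_j$ set $\hat h^j_i=\tilde h^j_i$. For these pairs $\mathbb EG_{ij}^4\le3\rho^5V_{ij}$. Since $\psi(x+y)\le2x^2+2y^4$, (4) shows that they contribute at most $4\rho^2N+12\rho N\le16\rho N$ to $\mathbb E\Psi$.

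*Part (iii).* This part handles $H_j$ and is omitted if $H_j$ is empty. The messages determine a positive density $u$ on $\Omega$, which starts at $u=1$ and is carried from one round to the next. For the current $u$, write $z_i=(h_i(f)-h_i(u))/\delta_j$. While
$$\sum_{i\in H_j}\psi(z_i)>\rho^{10}|H_j|,$$
the sender draws $i\in H_j$ with probability proportional to $\psi(z_i)$ and sends $(i,\operatorname{sign}z_i)$. Then $u$ is multiplied by $\exp(\operatorname{sign}(z_i)\delta_ja_i)$ and renormalized. When the inequality fails, the sender sends "stop", and we set $\hat h^j_i=h_i(u)$ for $i\in H_j$. These pairs contribute at most $\rho^{10}\sum_j|H_j|\le2\rho N$ to $\Psi$.

A drawn index has $|z_i|>1$. By Hoeffding's lemma, its update decreases $\operatorname{KL}(f\|u)$ by at least $\delta_j^2|z_i|-\delta_j^2/2\ge\delta_j^2|z_i|/2$. Initially $\operatorname{KL}(f\|u)\le\Lambda$. So each loop ends, and the sum of $\delta_j^2|z_i|$ over all updates of all rounds is at most $2\Lambda$.

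At each step the reference law stops with probability $1/2$, and otherwise picks a uniform element of $H_j\times\{\pm1\}$. The log-likelihood ratio of an update is at most $\log(4\rho^{-10}z_i^2)\le C\Lambda|z_i|$, and that of a stop is $\log2$. Hence part (iii) contributes at most $C\Lambda^2$ to $\mathbb E\sum_j\delta_j^2K_j$. ∎

This sender is well defined for every admissible $f$ after any history of messages, and the expected remaining costs are finite.

We need three standard facts. The first is the Gibbs variational inequality
$$\mathbb E_QY-\operatorname{KL}(Q\|\pi)\le\log\mathbb E_\pi e^Y.$$
The second is the basic step of the contraction principle [17]. For functions $\phi,h$ on a finite set and a standard Gaussian $g_0$,
$$\mathbb E\max(\phi+g_0h^+)\le\mathbb E\max(\phi+g_0h).\tag{5}$$
The third is the dual form [8] of Talagrand's transportation inequality [24]; see also [25] for the consequence that we use. For Lipschitz $F:\mathbb R^N\to\mathbb R$,
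$$\mathbb E\exp\Big(\inf_y\big\{F(g+y)+\tfrac12\|y\|_2^2\big\}\Big)\le\exp(\mathbb EF(g)).\tag{6}$$

**Lemma 4.** *Consider the scheme of Lemma 3. Let $\emptyset=I_0\subseteq I_1\subseteq\dots\subseteq I_J\subseteq[N]$, where $I_j$ is a function of the first $j$ messages, and put $U_j=\sum_{i\notin I_j}(h_i(f)^+)^2$. Let $\eta>0$ and $\eta_j=4^j\eta$. For every finite nonempty set $\mathcal D$ of admissible densities,*
$$\mathbb E\max_{f\in\mathcal D}\sum_ig_ih_i(f)^+\le\frac\Lambda\eta+\frac N{2\eta_J}+\max_{f\in\mathcal D}\mathbb E\Big[\frac\eta2|I_J|+\sum_{j=0}^J\frac{\eta_j}2U_j+\sum_{j=0}^{J-1}\frac{K_{j+1}}{\eta_j}\Big].$$
*The expectation on the right is over the messages.*

*Proof.* For a history $w$ of $j$ messages, write $I_w$ and $U_w(f)$ for $I_j$ and $U_j$. If $j=J$, put $c_w(f)=\frac{\eta_J}2U_w(f)+\frac N{2\eta_J}$. If $j<J$, put
$$c_w(f)=\frac{\eta_j}2U_w(f)+\frac{K_{j+1}}{\eta_j}+\mathbb E_{w'\sim Q_{j+1}}\Big[\frac\eta2|I_{w'}\setminus I_w|+c_{w'}(f)\Big],$$
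where $w'$ extends $w$ by one message. For $b:\Omega\to\mathbb R$, let $\Phi(b)=\eta^{-1}\log\langle e^{\eta b},1\rangle$. We prove by downward induction on $j$ that, for all $w$ and $b$,
$$\mathbb E_g\max_{f\in\mathcal D}\Big\{\langle b,f\rangle-\frac{\operatorname{Ent}(f)}\eta+\sum_{i\notin I_w}g_ih_i(f)^+-c_w(f)\Big\}\le\Phi(b).\tag{7}$$
The lemma follows from the case $j=0$, $b=0$.

For $j=J$, the first two terms add up to at most $\Phi(b)$ by the Gibbs inequality. The sum is at most $\|g\|_2^2/(2\eta_J)+\eta_JU_w(f)/2$. This gives (7).

Let $j<J$. Fix an extension $w'$, put $I=I_{w'}\setminus I_w$, and define
$$\phi_{w'}(f,g)=\langle b,f\rangle-\frac{\operatorname{Ent}(f)}\eta+\sum_{i\notin I_w}g_ih_i(f)^+-\frac\eta2|I|-c_{w'}(f).$$
Use (5) to replace $h_i(f)^+$ by $\langle a_i,f\rangle$ for each $i\in I$. Then condition on $(g_i)_{i\in I}$ and apply the induction hypothesis to $w'$. This gives
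$$\mathbb E_g\max_f\phi_{w'}\le\mathbb E\,\Phi\Big(b+\sum_{i\in I}g_ia_i\Big)-\frac\eta2|I|\le\Phi(b),$$
where the last step uses Jensen's inequality and $|a_i|\le1$.

The function $\phi_{w'}(f,\cdot)$ is affine, and its gradient has squared norm $U_w(f)$. So for $F=\eta_j\max_f\phi_{w'}$, the infimum in (6) is at least $\eta_jY_{w'}$, where
$$Y_{w'}=\max_f\Big\{\phi_{w'}(f,g)-\frac{\eta_j}2U_w(f)\Big\}.$$
Hence $\mathbb E_ge^{\eta_jY_{w'}}\le e^{\eta_j\Phi(b)}$ for every $w'$.

For each $f$, the expression in braces in (7) is at most
$$\mathbb E_{w'\sim Q_{j+1}}Y_{w'}-\frac{K_{j+1}}{\eta_j}\le\frac1{\eta_j}\log\mathbb E_{w'\sim\pi_{j+1}}e^{\eta_jY_{w'}}.$$
The right side does not depend on $f$. By Jensen's inequality, its expectation over $g$ is at most $\Phi(b)$. ∎

**Proposition 1.** *Let $\kappa\ge\rho N$. Let $\mathcal D$ be a nonempty set of admissible densities $f$, each with $h_i(f)>0$ for at most $\kappa$ indices. Then*
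$$\mathbb E\sup_{f\in\mathcal D}\sum_{i=1}^Ng_ih_i(f)^+\le C\sqrt\kappa\,\log(e/\rho).$$

*Proof.* By continuity and monotone convergence we may assume that $\mathcal D$ is finite. Take
$$I_j=\{i:\hat h^l_i>2\delta_l\text{ for some }1\le l\le j\}.$$
An index in $I_J$ with $h_i(f)\le0$ contributes at least $1$ to $\Psi$. Thus $|I_J|\le\kappa+\Psi$.

Now suppose $h_i(f)>0$, and let $l$ be the last index with $i\notin I_l$. The contribution of $i$ to $\sum_j4^jU_j$ is at most $\frac43(h_i(f)/\delta_l)^2$. If $l=0$, this is at most $4/3$. Otherwise $\hat h^l_i\le2\delta_l$, so
$$h_i(f)/\delta_l\le3+\psi\big((h_i(f)-\hat h^l_i)/\delta_l\big)^{1/2}.$$
It follows that $\sum_j4^jU_j\le24\kappa+3\Psi$.

Lemmas 3 and 4 now bound the expected maximum by $C(\eta\kappa+\Lambda^2/\eta)$. Choose $\eta=\Lambda/\sqrt\kappa$. ∎

### 4.3. Upper bounds

Let $W\in\mathcal S^n$ have entries in $[-1,1]$, let $\mu\in[-1,1]$, and put $q(x)=x^\top Wx+\mu|x|$. For $T\subseteq[n]$ and a real $\kappa>0$, define
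$$\Delta_\kappa(T)=\{x\in\mathbb R^n:0\le x\le1_T/\kappa,\ |x|\le1\},\qquad v_\kappa(T)=\max_{x\in\Delta_\kappa(T)}q(x).$$
On $\{x\ge0:|x|\le2\}$, the function $q$ is $5$-Lipschitz for the $\ell_1$ norm.

**Lemma 5.** *Let $P\subseteq[n]$, $\kappa\ge1$ and $1/2\le\beta\le1$. Let $B$ contain each element of $P$ independently with probability $\beta$. Then*
$$\mathbb E|v_{\beta\kappa}(B)-v_\kappa(P)|\le C\kappa^{-1/2}\log(e+|P|/\kappa).$$

*Proof.* We may assume $N=|P|\ge1$. Put $D=v_{\beta\kappa}(B)-v_\kappa(P)$. Since $|D|=2D^+-D$, it is enough to bound $\mathbb ED^+$ and $-\mathbb ED$.

Let $x$ attain $v_{\beta\kappa}(B)$. Choose $y\in\Delta_\kappa(P)$ to maximize $\frac12(x+y)^\top W(x+y)+\mu|y|$, and let $b=W(x+y)+\mu\mathbf 1$ be the gradient there. By first-order optimality, $y$ maximizes the linear form with coefficients $b$ over $\Delta_\kappa(P)$. Also $q(x)-q(y)=b^\top(x-y)$.

Let $\theta$ be the least nonnegative number such that at most $\kappa$ indices $i\in P$ have $b_i>\theta$. Then $\theta\le3$. The greedy solution of the linear program and the constraints on $x$ give, respectively,
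$$b^\top y=\theta+\frac1\kappa\sum_{i\in P}(b_i-\theta)^+,\qquad b^\top x\le\theta+\frac1{\beta\kappa}\sum_{i\in B}(b_i-\theta)^+.$$
With $\xi_i=1_B(i)/\beta-1$, we obtain
$$D\le\frac1\kappa\sum_{i\in P}\xi_i(b_i-\theta)^+.\tag{8}$$

To apply Proposition 1, take $\Omega=P\times\{0,+,-\}$, $a_i(j,0)=W_{ij}$ and $a_i(j,\pm)=\pm1$. Consider the probability measure on $\Omega$ with masses
$$\frac{x_j+y_j}6\ \text{ at }(j,0),\qquad\frac1{2N}\Big(1-\frac{|x+y|}6\pm\frac{\mu-\theta}6\Big)\ \text{ at }(j,\pm).$$
These are nonnegative because $|x+y|\le2$ and $|\mu-\theta|\le4$. Its density $f$ is admissible for $\rho=\frac13\min(1,\kappa/N)$, and $h_i(f)=(b_i-\theta)/6$.

Let $\mathcal D$ be the set of all admissible densities with at most $\kappa$ positive values $h_i$. It does not depend on $B$, and it contains a density with $h=0$. So (8) gives
$$D^+\le\frac6\kappa\sup_{f\in\mathcal D}\sum_{i\in P}\xi_ih_i(f)^+.$$
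The $\xi_i$ are independent, centered and lie in $[-1,1]$. By convexity, the expected supremum does not decrease if we replace them by uniform signs, and then by $\sqrt{\pi/2}\,g_i$. Proposition 1 gives the required bound on $\mathbb ED^+$.

For the other direction, let $y$ attain $v_\kappa(P)$ and put $x_i=y_i(1+\xi_i)$. Then $|x|\le2$. Since $\sum_iy_i^2\le1/\kappa$, we have $\mathbb Eq(x)\ge q(y)-1/\kappa$ and $\mathbb E(|x|-1)^+\le\kappa^{-1/2}$. The vector $x/\max(1,|x|)$ lies in $\Delta_{\beta\kappa}(B)$ and is at $\ell_1$ distance $(|x|-1)^+$ from $x$. Hence $-\mathbb ED\le6\kappa^{-1/2}$. ∎

**Theorem 1.** *Let $W\in\mathcal S^n$ have entries in $[-1,1]$ and let $|\mu|\le1$. Let $k\le n$ be real and let $m\le n$ satisfy $r=km/n\ge1$. For $T$ uniform in $[n]_m$,*
$$\mathbb E\,|v_r(T)-v_k([n])|\le C\,\frac{\log(en/k)}{\sqrt r}.$$

*Proof.* Let $s_j=\min(1,2^jp)$, and let $j^*$ be the first $j\ge0$ with $s_j=1$. Start from $B_{j^*}=[n]$, and obtain $B_{j-1}$ by keeping each element of $B_j$ independently with probability $s_{j-1}/s_j$.

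For $1\le j\le j^*$, apply Lemma 5 with $P=B_j$ and $\kappa=s_jk\ge2^{j-1}r$. By Jensen's inequality,
$$\mathbb E\log\big(e+|B_j|/(s_jk)\big)\le\log(e+n/k)\le2L.$$
The errors form a geometric series, so $\mathbb E|v_r(B_0)-v_k([n])|\le CL/\sqrt r$.

The set $B_0$ contains each index independently with probability $p$. Realize $T$ and $B_0$ as the first $m$ and the first $M$ elements of a random ordering of $[n]$, where $M\sim\operatorname{Bin}(n,p)$ is independent of the ordering. The smaller set is a uniformly random subset of the larger. Given $M$, restricting an optimal vector of the larger set to the smaller one removes expected mass at most $|M-m|/m$. Since $v_r$ is monotone under inclusion,
$$\mathbb E|v_r(T)-v_r(B_0)|\le5/\sqrt m\le5/\sqrt r.\qquad∎$$

We will twice use the following bound. If a random variable $Y$ has mean $y\ge1$ and variance at most $y$, then
$$\mathbb E(Y^2-y^2)^+\le2y\,\mathbb E|Y-y|+\operatorname{Var}Y\le3y^{3/2}.\tag{9}$$

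**Lemma 6.** *If $W$ has entries in $[0,1]$, $\mu=0$ and $k\in[n]$, then*
$$0\le v_k([n])-k^{-2}\max_{S\in[n]_k}1_S^\top W1_S\le3/\sqrt k.$$

*Proof.* The left inequality is clear. For the right one, take an optimal $x$. By monotonicity we may assume $|x|=1$. Put each $i$ in $S$ independently with probability $kx_i$, so that $\mathbb E\,1_S^\top W1_S\ge k^2x^\top Wx$. Adding or deleting elements to reach size $k$ loses at most $(|S|^2-k^2)^+$. Now use (9). ∎

**Proposition 2.** $\operatorname{nd}(U^n_k,\mathcal P_X(\mathcal A^n_{k,m}))\le C\min\{1,L/\sqrt r\}$.

*Proof.* All the matrices concerned have norm $k^2$, so $\operatorname{nd}\le1$ and we may assume $r\ge1$. They also have the same entry sum. Replacing $W$ by $(W+\mathbf 1\mathbf 1^\top)/2$ therefore halves the gap in (2), and it suffices to treat $W$ with entries in $[0,1]$. Take $\mu=0$.

Let $(R,T)$ represent $X$ as in Lemma 1. The vector $1_R/\max(r,|R|)$ lies in $\Delta_r(T)$, and $v_r(T)\le1$. Hence
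$$1_R^\top W1_R\le r^2v_r(T)+(|R|^2-r^2)^+.$$
By (1), (9) and the inequality $r^2/p_2\le(1+2/m)k^2$,
$$\operatorname{tr}(WX)\le k+p_2^{-1}\,\mathbb E\,1_R^\top W1_R\le k+\Big(1+\frac2m\Big)k^2\Big(\mathbb Ev_r(T)+\frac3{\sqrt r}\Big).$$
As $r\le\min(k,m)$, Theorem 1 and Lemma 6 bound this by $\max_{S\in[n]_k}1_S^\top W1_S+Ck^2L/\sqrt r$. ∎

### 4.4. Matching lower bounds

Fix $\ell\ge1$. A *label* is an element $u=(u',u'')$ of $\mathbb F_2^\ell\times\mathbb F_2^\ell$. The matrix
$$H(u,w)=(-1)^{u'\cdot w''+u''\cdot w'}$$
is symmetric, has unit diagonal, and satisfies $H^2=4^\ell\,\mathrm{Id}$. Consequently, if $N$ indices carry labels $u_i$ and all labels are used equally often, then
$$\sum_{i,j}H(u_i,u_j)x_ix_j\le2^{-\ell}N\|x\|_2^2.\tag{10}$$

For a symmetric $\ell\times\ell$ matrix $Z$ over $\mathbb F_2$, let $V_Z=\{(w,Zw):w\in\mathbb F_2^\ell\}$. Then $H=1$ on $V_Z\times V_Z$. For $0\le\gamma\le1$, let $P_{Z,\gamma}$ be the law on labels with density $1+\gamma(1_{V_Z}-2^{-\ell})$ relative to the uniform law. It satisfies
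$$2^{-\ell}(1+\gamma/2)\le P_{Z,\gamma}(V_Z)\le2^{1-\ell}.\tag{11}$$
In the *planted model*, we choose a uniformly random symmetric $Z$ and then draw labels independently from $P_{Z,\gamma}$.

**Lemma 7.** *There is an absolute constant $0<\alpha\le1/4$ with the following property. If $N\gamma^2\le\alpha\ell^22^\ell$, then $N$ planted labels and $N$ independent uniform labels are at total variation distance at most $1/10$.*

*Proof.* Let $Z,Z'$ be independent and let $d=\dim\ker(Z-Z')$, so that $|V_Z\cap V_{Z'}|=2^d$. The chi-square divergence of the planted law from the uniform law is
$$\chi^2=\mathbb E\big(1+\gamma^24^{-\ell}(2^d-1)\big)^N-1\le\mathbb E\exp(\alpha\ell^22^{d-\ell})-1.$$
Over the positive integers, $x^22^{-x}$ is at most $9/8$ and decreases for $x\ge3$. Hence $\ell^22^{d-\ell}\le d^2+9$.

The space $\mathbb F_2^\ell$ has at most $4\cdot2^{j(\ell-j)}$ subspaces of dimension $j$. A uniform symmetric matrix vanishes on a given one with probability $2^{-j\ell+j(j-1)/2}$. So $\mathbb P(d\ge j)\le4\cdot2^{-j(j+1)/2}$, and
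$$\chi^2\le4\sum_{j\ge0}2^{-j(j+1)/2}\big(e^{\alpha(j^2+9)}-1\big).$$
This series does not depend on $\ell$. It converges for $\alpha=1/4$, and so tends to $0$ with $\alpha$ by dominated convergence. The total variation distance is at most $\sqrt{\chi^2}$. ∎

**Proposition 3.** *There are absolute constants $k_0,c_0>0$ such that, if $k_0\le k\le n/2$ and $2\le m\le c_0n$, then*
$$\operatorname{nd}(U^n_k,\mathcal P_X(\mathcal A^n_{k,m}))\ge c\min\{1,L/\sqrt r\}.$$

*Proof.* We choose absolute constants in this order: a large integer $\ell_0$, a large $r_0$, a small $c_0$, and a large $k_0$. Put $a=2^{-\ell_0}$ and $t=ar$. Assume first that $r\ge r_0$, so that $t\ge\ell_0^2$.

Let $\ell\ge\ell_0$ be the largest integer with $\ell\le\sqrt t$ and $n':=2^\ell ak\le n/2$. Then $n'\ge k$ and $\ell\ge\min\{L,\sqrt t/2\}$. Give the indices of $I=[n']$ independent uniform labels $u_i$, and fix a $k$-set $S_0$ disjoint from $I$. Let $W^0_{ij}=H(u_i,u_j)$ on $I\times I$ and $W^0_{ij}=0$ elsewhere. Put
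$$W=W^0-\frac a2\big(1_I\mathbf 1^\top+\mathbf 11_I^\top\big).$$
The entries of $W$ lie in $[-2,2]$, and its diagonal entries lie in $[0,1]$.

*The value over the polytope.* For $S\in[n]_k$ and $x=1_{S\cap I}/k$,
$$1_S^\top W1_S=k^2(x^\top W^0x-a|x|)\le k^2v_k(I),$$
where $v$ is defined from $W^0$ and $\mu=-a$.

Consider a population of $n^*$ indices in which all labels are used equally often, with the same quadratic function, and put $k^*=kn^*/n'$. By (10), its value $v_{k^*}([n^*])$ is $0$. Apply Theorem 1 to samples of size $n'$ and let $n^*\to\infty$. The sampled labels become independent, so $\mathbb Ev_k(I)\le C\log(en'/k)/\sqrt k$. Therefore
$$\mathbb E\max_{S\in[n]_k}1_S^\top W1_S\le C\ell k^{3/2}=C\sqrt p\;\frac{\ell k^2}{\sqrt r}.\tag{12}$$

*A point of the relaxation.* Let $T$ be uniform in $[n]_m$ and independent of the labels. Put
$$\sigma=|T\cap S_0|,\qquad N_Z=|\{i\in T\cap I:u_i\in V_Z\}|,\qquad Y=\min\{\sigma,\max_ZN_Z\}.$$
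Let $R$ consist of $Y$ indices of $T\cap I$ with labels in a common $V_Z$, together with $\sigma-Y$ indices of $T\cap S_0$. Then $|R|=\sigma$. For each labeling, Lemma 1 shows that (1) defines a point $X\in\mathcal P_X(\mathcal A^n_{k,m})$.

We claim that, for an absolute constant $c_1>0$,
$$\mathbb EY\ge t+c_1\ell\sqrt t.\tag{13}$$
The variables $\sigma$ and $|T\cap I|$ have means $r$ and $2^\ell t$, and their variances are at most their means. Independent thinning preserves the latter property. In particular, for fixed $Z$, the variable $N_Z$ has mean $t$ and variance at most $t$. Hence
$$\mathbb E(t-Y)^+\le\mathbb E(t-N_Z)^++\mathbb E(t-a\sigma)^+\le2\sqrt t.$$

Now take $\gamma=\ell\sqrt{\alpha/(2t)}\le1$. In the planted model, given the planted $Z$, (11) shows that $N_Z$ has mean at least $t+\gamma t/2$ and variance at most $2t$. So it falls below $t+\gamma t/4$ with probability at most $64/(\alpha\ell^2)$. Given $T$, Lemma 7 applies to the labels in $T\cap I$ whenever $|T\cap I|\le2^{\ell+1}t$. This condition fails with probability at most $1/t$. Finally, $\mathbb P(\sigma<2t)\le4/r$.

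For large $\ell_0$, each of these three probabilities is at most $1/10$. So with uniform labels, $Y\ge t+\gamma t/4$ with probability at least $1/2$. Thus $\mathbb EY-t\ge\gamma t/8-2\sqrt t$, which gives (13) when $\ell_0$ is large.

*The gap.* We have $\sum_{i\ne j\in R}W_{ij}\ge Y(Y-a\sigma)-\sigma$. Completing a square gives
$$Y(Y-a\sigma)\ge t(Y-t)-at(\sigma-r)-\frac{a^2}4(\sigma-r)^2.$$
By (1), (13) and $p_2\le p^2$, for large $r_0$,
$$\mathbb E\operatorname{tr}(WX)\ge\frac{c_1\ell t^{3/2}-2r}{p_2}\ge\frac{c_1a^{3/2}}2\,\frac{\ell k^2}{\sqrt r}.$$
For small $c_0$, this is at least twice the right side of (12). Some labeling therefore has a gap of at least $c\ell k^2/\sqrt r$. Applying (2) to $W/2$ proves the proposition for $r\ge r_0$.

If $r<r_0$, raise $m$ to $\lceil r_0n/k\rceil$, which is at most $c_0n$ when $k\ge k_0=2r_0/c_0$. At that level $r_0\le r\le2r_0$, so the distance is at least a positive constant. By Lemma 2, the same holds at the original level. ∎

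**Theorem 2.** *For $1\le k\le n$ and $2\le m\le n$,*
$$\operatorname{nd}(U^n_k,\mathcal E^n_{k,m})\le\operatorname{nd}\big(U^n_k,\mathcal P_X(\mathcal A^n_{k,m})\big)\le C\min\Big\{1,\ \log\Big(\frac{en}k\Big)\sqrt{\frac n{km}}\Big\}.$$
*If moreover $k_0\le k\le n/2$ and $m\le c_0n$, the second inequality is tight up to an absolute constant factor.*

*Proof.* Combine Lemma 2 with Propositions 2 and 3. ∎

We turn to graphs. For $k\ge2$, let $\operatorname{den}_k(G)$ be the largest number of edges spanned by $k$ vertices of $G$, divided by $\binom k2$. An *$m$-sample algorithm* knows $n$ and $k$, and sees the subgraph induced by a uniformly random set of $m$ vertices. Its computation is unrestricted.

**Theorem 3.** *Let $0<\rho\le1/2$, $0<\delta\le1/10$ and $k=\lceil\rho n\rceil\ge2$. Put*
$$m^*=\frac{\log^2(1/\rho)}{\rho\,\delta^2}.$$

*(a) For $m=\min\{n,\lceil Cm^*\rceil\}$, some $m$-sample algorithm estimates $\operatorname{den}_k(G)$ within $\delta$, with probability at least $2/3$, for every $n$-vertex graph $G$.*

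*(b) If $m\le cm^*$ and $n$ is large enough in terms of $\rho$ and $\delta$, no $m$-sample algorithm distinguishes $\operatorname{den}_k(G)=1$ from $\operatorname{den}_k(G)\le1-\delta$ with probability at least $2/3$ on every input.*

*Proof.* (a) If $m=n$, compute the value exactly. Otherwise output $v_r(T)$, where $W$ is the adjacency matrix and $\mu=0$. Normalizing by $k(k-1)$ instead of $k^2$ changes the optimum by at most $1/k$. By Theorem 1 and Lemma 6, the expected error is therefore $O(\log(1/\rho)/\sqrt{\rho m})$. Markov's inequality concludes.

(b) Choose $\ell\ge1$ with $2^{-\ell-1}<\rho\le2^{-\ell}$. Put $\gamma=10\delta$ and $\beta=2^\ell\rho/(1+\gamma/3)\le1$. Given a law $P$ on labels, form a graph as follows. Each label $u$ is given to $\lfloor\beta nP(u)\rfloor$ vertices. Two distinct labeled vertices are adjacent when $H$ equals $1$ on their labels. The remaining vertices are isolated. The vertex names are permuted uniformly at random.

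If $P=P_{Z,\gamma}$, the vertices with labels in $V_Z$ form a clique. By (11), its size is at least $\rho n\frac{1+\gamma/2}{1+\gamma/3}-2^\ell$, which exceeds $k$ for large $n$.

If $P$ is uniform, (10) shows that twice the number of edges in any $k$-set is at most
$$\frac12\big(k^2+2^{-\ell}\beta nk\big)\le\frac{k^2}2\Big(1+\frac1{1+\gamma/3}\Big)\le k^2\Big(1-\frac\gamma8\Big).$$
So $\operatorname{den}_k\le1-\delta$ for large $n$.

Choose $Z$ at random in the first case, and reveal to the algorithm the labels of the sampled vertices, which determine the induced subgraph. As $n\to\infty$, in both cases the sampled vertices are labeled independently with probability $\beta$. Their labels follow the planted model in the first case and the uniform model in the second. If $m\le\alpha\ell^22^\ell/\gamma^2$, Lemma 7 bounds the total variation distance between the two views by $1/10+o(1)$. A successful algorithm needs distance at least $1/3$. Finally, $\alpha\ell^22^\ell/\gamma^2\ge cm^*$. ∎

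The number of edges that must be added to $G$ to create a $k$-clique is $(1-\operatorname{den}_k(G))\binom k2$. Take $\delta=4\varepsilon/\rho^2$ in (b), and take $\delta$ to be a small constant times $\varepsilon/\rho^2$ in (a). For $\rho\le1/2$, $\varepsilon\le\rho^2/40$ and large $n$, the sample complexity of clique testing is then
$$\Theta\Big(\frac{\rho^3}{\varepsilon^2}\log^2\frac1\rho\Big).$$
By (a), a sample of this order also separates any two distances $\varepsilon_1<\varepsilon_2$ with $\varepsilon_2-\varepsilon_1\ge\varepsilon$.

## 5. Concluding remarks

In the range where Theorem 2 is tight, the lifting becomes accurate exactly when a typical $m$-set contains many more than $\log^2(n/k)$ ones of a feasible vector.

The lower bound of Theorem 2 concerns the aggregated relaxation only. We do not know whether $\mathcal E^n_{k,m}$ has a better dependence on $\log(n/k)$, and we claim no lower bound for the Sherali–Adams hierarchy. Likewise, Theorem 3 counts sampled vertices. It does not determine the number of adaptive edge queries or the running time.
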